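\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[a4paper,margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{cite}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem*{informalthm}{Informal Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rmk}[thm]{Remark}

\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Sph}{\mathbb S^{d-1}}
\newcommand{\Ball}{\mathbb B}
\newcommand{\eps}{\varepsilon}
\newcommand{\Kh}{\widehat K}
\newcommand{\kh}{\widehat\kappa}
\newcommand{\norm}[1]{\lVert #1\rVert}
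\newcommand{\op}[1]{\lVert #1\rVert_{\mathrm{op}}}
\newcommand{\fro}[1]{\lVert #1\rVert_{\mathrm F}}
\newcommand{\mom}[2]{\bigl\lVert #1\bigr\rVert_{(#2)}}
\numberwithin{equation}{section}

\begin{document}

\title{Gradient Descent Attains the Law of Robustness\\ for Two-Layer Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The law of robustness says that a two-layer network of width $m$ that fits $n$ random labels on generic inputs in dimension $d$ has Lipschitz constant at least about $\sqrt{n/m}$.
We show that gradient descent attains this bound up to logarithmic factors.
The network has sine activations and a data-independent initialization, and training uses no penalty and no adversarial examples.
The inputs need not be random: any separated unit vectors with second-moment matrix of norm $O(1/d)$ are allowed.
The guarantee covers all widths from $n/d$, up to logarithms, to $n$.
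For $m\ge2d$ it holds at every step, and the iterates converge to an exact interpolant.
For smaller widths, one step fits every label to a prescribed accuracy.
The initialization scale must grow for lazy training to succeed: at any fixed scale, wide networks keep a Lipschitz constant of order at least $d^{1/4}$.
\end{abstract}

\section{Introduction}\label{sec:intro}

A two-layer network can memorize $n$ generic points in dimension $d$ with about $n/d$ neurons \cite{baum,belm}.
Bubeck, Li and Nagaraj~\cite{bln} conjectured that memorizing them smoothly takes many more: the best Lipschitz constant at width $m$ should be of order $\sqrt{n/m}$ for $n/d\lesssim m\lesssim n$.
The lower bound in this \emph{law of robustness} holds up to logarithmic factors for polynomially bounded weights \cite{bs} and for piecewise-linear activations \cite{shmalo}.
It constrains all networks, and does not say which ones training finds.
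Bubeck, Li and Nagaraj observed qualitative agreement with the law in experiments, and listed its interaction with training algorithms and its dependence on the data set among their further open problems.
We ask whether gradient descent can reach the Lipschitz constant that the law permits, and on which inputs.

The known results on training mostly point the other way.
Gradient flow on ReLU classifiers can converge to non-robust networks when robust ones exist \cite{vys}.
Lazy training from the usual initialization is vulnerable to small perturbations \cite{wuma,db}, and random-feature regression can remain non-robust at every width \cite{bkm}.

The closest positive result is due to Bombari, Kiyani and Mondelli~\cite{bkm}.
For tangent-kernel regression with an even activation, they show that the gradient at an independent test point has the size predicted by the law.
The Lipschitz constant is a supremum over all points, including the training inputs and points chosen by an adversary who knows the weights.
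For this quantity, Bubeck, Li and Nagaraj construct networks directly from the data.
They obtain the conjectured order at $m=n$, and near $m=n/d$ for special $n$ with an approximate fit, but only $n\log(d)/m$ in between.

We answer the question in three parts.
First, gradient descent on the square loss attains $\sqrt{n/m}$, up to logarithmic factors, for sine networks whose initial weights have standard deviation of order $\sqrt{\log n}$.
Second, the guarantee holds for deterministic inputs, and depends on them only through their separation and the operator norm of the data matrix.
Third, a constant standard deviation does not suffice for lazy training, either for the sine or for activations such as tanh and softplus.

The main difficulty is that the trained coefficients depend on all the neurons, so the network is not a sum of independent terms.
We use the randomness of the labels to replace these coefficients by an independent Gaussian vector, at the cost of a constant factor in the Lipschitz constant.
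The network then splits into nearly disjoint bumps around the inputs and an empirical process over the neurons.

\begin{informalthm}[Theorems~\ref{thm:main} and~\ref{thm:step}]
Let $x_1,\ldots,x_n$ be unit vectors in $\R^d$ at pairwise distance $\Omega(1)$, with $\op{\sum_ix_ix_i^\top}=O(n/d)$, and let the labels be random signs.
Let $(n/d)\log^2(nd)\lesssim m\le n$.
With high probability, gradient descent on a two-layer sine network of width $m$, started from a data-independent initialization, produces a network $f$ with
\[
\Lip(f)\lesssim\log^{5/2}(nd)\sqrt{n/m}
\]
on the unit ball.
If $m\ge2d$, then $f$ is the limit of the iterates and interpolates the data.
Otherwise $f$ is the first iterate and fits every label to any fixed accuracy.
\end{informalthm}

When $n\ge d^2$, the exact statement covers the whole range of widths.
For $m<2d$ we do not prove that further gradient steps preserve the bound.
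In that range, Proposition~\ref{prop:exact} obtains an exact interpolant by a separate construction.

\subsection{Related Work}\label{subsec:related}

Memorization with about $n/d$ neurons in or near the kernel regime is studied in \cite{daniely,belm,mz}.
In particular, Daniely~\cite{daniely} shows that one gradient step memorizes Gaussian data, and Bubeck et al.~\cite{belm} bound the total weight of a memorizing network.
Convergence guarantees for adversarial training \cite{gao,zhang} require widths far above $n$.

Our initialization is that of random Fourier features \cite{rr}, and sine networks with large first-layer weights are used in practice \cite{siren}.
Bresler and Nagaraj~\cite{bn} use the same frequency scale to make separated points nearly orthogonal.
Park, Bl\"obaum and Kasiviswanathan~\cite{pbk} localize part of a tangent kernel through a data-independent initialization, so that it fits separated samples by disjoint bumps.
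Lemma~\ref{lem:kernel} combines these two devices.
Our comparison of the network with its linearization follows the usual analysis of lazy training \cite{jacot,du,cob}.

Dohmatob~\cite{dohmatob} proves lower bounds on the average gradient of kernel interpolants and observes multiple descent in their robustness.
The variance of infinite-width kernel interpolation peaks at integer powers of $d$, and its order is known \cite{lrz,zll}.
Proposition~\ref{prop:floor} proves a finite-width lower bound of this order and converts it into a bound on the Lipschitz constant.

\section{Setup}\label{sec:setup}

Let $n,d,k\ge2$.
The inputs $x_1,\ldots,x_n\in\Sph$ are the rows of $X\in\R^{n\times d}$.
The labels $y=(y_1,\ldots,y_n)^\top$ are independent uniform signs, independent of the inputs and the initialization.
We write $\norm\cdot$ for the Euclidean norm, $\Ball$ for the closed unit ball, $\Lip(f)$ for the Lipschitz constant of $f$ on $\Ball$, and $f(X)=(f(x_i))_{i\le n}$.
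For a random variable $Z$, put $\mom Zq=(\E|Z|^q)^{1/q}$.
The constants $c,C>0$ may change between occurrences and are absolute unless stated otherwise.

\begin{defn}[Spread Inputs]\label{def:spread}
Let $0<\Delta\le1$ and $\Lambda\le n$.
The inputs are \emph{$(\Delta,\Lambda)$-spread} if $\norm{x_i-x_l}\ge\Delta$ for all $i\ne l$ and $\op X^2\le\Lambda$.
\end{defn}

Since the rows have unit norm, $\Lambda\ge\max\{1,n/d\}$.

The network has width $m=2k$, activation $\psi$ and a scale parameter $\eps>0$:
\begin{equation}\label{eq:net}
f_W(x)=\frac1{\eps k}\sum_{j=1}^k\bigl[\psi(x^\top w_j^++b_j)-\psi(x^\top w_j^-+b_j)\bigr].
\end{equation}
We draw independent $g_j\sim N(0,s^2I_d)$ and i.i.d.\ biases $b_j$, and start from $w_j^+=w_j^-=g_j$, so that the initial output is zero.
The $2k$ vectors $W=(w_j^\pm)$ are trained as free parameters on the loss $\mathcal L(W)=\frac12\norm{f_W(X)-y}^2$.
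The biases and output weights stay fixed.

Put $\theta_j(x)=g_j^\top x+b_j$.
The normalized tangent kernel and its mean over the initialization are
\[
\kh(x,u)=\frac{2x^\top u}k\sum_{j=1}^k\psi'(\theta_j(x))\psi'(\theta_j(u)),\qquad\kappa(x,u)=\E[\kh(x,u)],
\]
with Gram matrices $\Kh$ and $K$.
For $\alpha\in\R^n$ define
\[
F_\alpha=\sum_i\alpha_i\kh(\cdot,x_i),\qquad\bar F_\alpha=\sum_i\alpha_i\kappa(\cdot,x_i).
\]
When $\Kh$ is invertible, we call $F_{\Kh^{-1}y}$ the \emph{lazy interpolant}.
For smooth $\psi$, it is the pointwise limit as $\eps\to0$ of the network trained to convergence by gradient flow \cite{cob}.

\section{Fixed Scales and a Lipschitz Floor}\label{sec:floor}

We first consider initializations in which $\psi$, $s$ and the bias law do not depend on $n$ or $d$.
Assume that $\psi'$ is bounded and continuous.
On the sphere, the Hermite expansion of $\psi'(s\,\cdot+b)$ gives
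\[
\kappa(x,u)=\sum_{\ell\ge1}a_\ell(x^\top u)^\ell,
\]
with summable coefficients $a_\ell\ge0$ that do not depend on $d$.
We call the initialization \emph{standard} if every $a_\ell$ is positive.

This holds for the sine with biases uniform on $[0,2\pi]$, where $\kappa(x,u)=x^\top u\,e^{-s^2(1-x^\top u)}$.
It also holds for Gaussian biases and any nonconstant $\psi'$.
Indeed, $a_{\ell+1}=0$ would force the $\ell$-th derivative of the Gaussian smoothing of $\psi'$ to vanish identically.
That smoothing would be a bounded polynomial, and $\psi'$ would be constant.

The next result, proved in Appendix~\ref{app:floor}, shows that additional width does not make such networks robust.
The interpolant absorbs some noise into low-degree harmonics, and the Poincar\'e inequality turns their variance into a large gradient.

\begin{prop}\label{prop:floor}
Fix a standard initialization and $P\ge1$.
There are $c,C,d_0>0$, depending only on these, such that the following holds.
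Let $d\ge d_0$, $d\le n\le d^P$ and $k\ge Cn/\sqrt d$, let the inputs be i.i.d.\ uniform on $\Sph$, and let $\ell$ be an integer nearest to $\log_d(n)$.
With probability at least $0.9$, the matrix $\Kh$ is invertible and
\[
\Lip(F_{\Kh^{-1}y})\ge c\sqrt d\,\min\Bigl\{\frac n{d^\ell},\frac{d^\ell}n\Bigr\}^{1/2}\ge c\,d^{1/4}.
\]
\end{prop}

The Lipschitz constant is lower semicontinuous under pointwise limits, so the bound also applies to the trained networks as $\eps\to0$.
At $k=n$ a bounded Lipschitz constant is achievable \cite{bln}, and the gap is polynomial in $d$.
Section~\ref{sec:main} lets $s$ grow slowly with $n$, which suppresses the low-degree coefficients.

\section{Robustness from Initialization}\label{sec:main}

Section~\ref{subsec:model} fixes the training procedure, and Section~\ref{subsec:decouple} treats its linearization.
Section~\ref{subsec:results} states the guarantees for the trained network, and Section~\ref{subsec:outline} outlines their proofs.

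\subsection{Activation, Initialization and Step Size}\label{subsec:model}

From now on the inputs are fixed and $(\Delta,\Lambda)$-spread.
We take
\begin{equation}\label{eq:init}
\psi=\sin,\qquad b_j\sim\mathrm{Unif}[0,2\pi],\qquad s=\frac{4\sqrt{\log n}}\Delta,\qquad W_{t+1}=W_t-\eps^2k\,\nabla\mathcal L(W_t).
\end{equation}
The initialization uses only $n$ and the lower bound $\Delta$.
We write $f_t=f_{W_t}$ and
\[
L=\log(ndk/\Delta).
\]

The following lemma shows that the mean kernel is concentrated near the diagonal and that about $\Lambda\log n$ neurons reproduce its Gram matrix.
Its proof, in Appendix~\ref{app:kernel}, uses the Gaussian characteristic function and the matrix Chernoff bound.

\begin{lem}\label{lem:kernel}
Let $Q_{il}=2\E[\cos\theta_1(x_i)\cos\theta_1(x_l)]$.
\begin{enumerate}[(i)]
\item We have $\kappa(x,u)=x^\top u\,e^{-s^2\norm{x-u}^2/2}$, and every row of $Q-I_n$ and of $K-I_n$ has $\ell_1$ norm at most $n^{-7}$.
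\item For every $\alpha\in\R^n$, $\Lip(\bar F_\alpha)\le4s\max_i|\alpha_i|$.
\item If $k\ge C\Lambda\log n$, then $E=\{\op{\Kh-I_n}\le1/4\}$ has probability at least $1-1/(2n^2)$.
\end{enumerate}
\end{lem}

\subsection{Decoupling Coefficients from Neurons}\label{subsec:decouple}

Gradient descent on the linearized network produces $F_{\alpha_t}$, where
\begin{equation}\label{eq:alpha}
\alpha_t=\sum_{\tau<t}(I_n-\Kh)^\tau y .
\end{equation}
These coefficients depend on the initialization through $\Kh$.
Two classical comparison arguments \cite{lt} remove that dependence.

\begin{lem}\label{lem:decouple}
Let a seminorm $\mathcal N$ on $\R^n$ and a matrix $A\in\R^{n\times n}$ with $\op A\le1$ be measurable functions of the initialization.
Let $z\sim N(0,I_n)$ be independent of the initialization.
Then $\mom{\mathcal N(Ay)}q\le\sqrt{\pi/2}\,\mom{\mathcal N(z)}q$ for every $q\ge1$.
\end{lem}

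\begin{proof}
Condition on the initialization, and take $y$, $z$ and a copy $z'$ of $z$ to be independent.
The vector $(y_i|z_i|)_i$ is standard Gaussian, and its mean given $y$ is $\sqrt{2/\pi}\,y$.
Jensen's inequality gives $\E[\mathcal N(Ay)^q]\le(\pi/2)^{q/2}\E[\mathcal N(Az)^q]$.
The vector $Az+(I_n-AA^\top)^{1/2}z'$ is also standard Gaussian, and its mean given $z$ is $Az$.
Hence $\E[\mathcal N(Az)^q]\le\E[\mathcal N(z)^q]$.
Now average over the initialization.
\end{proof}

We apply the lemma to $\mathcal N(\alpha)=\Lip(F_\alpha)$.
Given $z$, the function $F_z$ is an average of independent terms with mean $\bar F_z$, and symmetrization leads to the next bound; see Appendix~\ref{app:kernel}.

\begin{prop}\label{prop:linear}
For every $A$ as in Lemma~\ref{lem:decouple},
\[
\mom{\Lip(F_{Ay})}L\le CsL^2\Bigl(1+\sqrt{\frac{d\Lambda}k}+\frac{\sqrt{dn}}k\Bigr).
\]
\end{prop}

\subsection{Main Results}\label{subsec:results}

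Our first theorem gives convergence to an interpolant and a Lipschitz bound along the whole trajectory.
Probabilities refer to the labels and the initialization.

\begin{thm}\label{thm:main}
There is an absolute constant $C$ such that the following holds.
Let the inputs be $(\Delta,\Lambda)$-spread, and train by~\eqref{eq:init} with
\[
k\ge C\Lambda\log n,\qquad0<\eps\le\eps_0:=\frac1{48n^{3/2}\sqrt d}.
\]
Then, with probability at least $1-n^{-2}$:
\begin{enumerate}[(i)]
\item $\norm{f_t(X)-y}\le2^{-t}\sqrt n$ for every $t$, and $W_t$ converges to a limit whose network $f_\infty$ satisfies $f_\infty(X)=y$.
\item For every $t\in\{0,1,\ldots,\infty\}$,
\[
\Lip(f_t)\le\frac{CL^{5/2}}\Delta\Bigl(1+\sqrt{\frac{d\Lambda}k}+\frac{\sqrt{dn}}k\Bigr).
\]
\end{enumerate}
\end{thm}

Since $n\le d\Lambda$, the last term is at most the middle one when $k\ge d$.
It accounts for points aligned with the displacement of a single neuron.
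For $k<d$ we remove it by taking a larger $\eps$, so that the boundedness of the sine limits the response at such points.

\begin{thm}\label{thm:step}
There is an absolute constant $C$ such that the following holds.
Let the inputs be $(\Delta,\Lambda)$-spread, let $1/n\le\eta<1$, and train by~\eqref{eq:init} with
\[
\frac{C\Lambda L^2}{\eta^2}\le k\le d,\qquad\eps=\frac\eta{32\sqrt{\Lambda L}}.
\]
Then, with probability at least $1-n^{-2}$, the first iterate satisfies
\[
\max_i|f_1(x_i)-y_i|\le\eta,\qquad\Lip(f_1)\le\frac{CL}{\eta\Delta}\sqrt{\frac{d\Lambda}k}.
\]
\end{thm}

For random inputs, the two theorems give the rate in the law of robustness.
The tail condition below includes the uniform laws on $\Sph$ and on $\{\pm d^{-1/2}\}^d$.

\begin{cor}[Generic Inputs]\label{cor:generic}
Fix $P\ge1$, $c_0>0$ and $\eta\in(0,1)$.
Let $d\le n\le d^P$, and let the inputs be i.i.d.\ unit vectors with $\Pr[|u^\top x_1|\ge t]\le2e^{-c_0dt^2}$ for all $u\in\Sph$ and $t>0$.
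There is a constant $C=C(c_0,\eta)$ such that, for $C(n/d)\log^2n\le k\le n$, training by~\eqref{eq:init} with $\Delta=1$ and a data-independent $\eps$ yields, with probability tending to one as $d\to\infty$, a network $f$ with
\[
\Lip(f)\le C\log^{5/2}(n)\sqrt{n/k}.
\]
If $k\ge d$, then $f=f_\infty$ interpolates.
If $k<d$, then $f=f_1$ and $\max_i|f(x_i)-y_i|\le\eta$.
\end{cor}

\begin{rmk}[Optimality]\label{rmk:optimal}
With $\eps=\eps_0$ in Theorem~\ref{thm:main}, the networks in Corollary~\ref{cor:generic} have $O(kd)$ parameters of size polynomial in $n$.
For uniform spherical inputs, Bubeck and Sellke~\cite{bs} show that, with high probability, every such network with mean squared training error at most $1/2$ has Lipschitz constant $\Omega(\sqrt{n/(k\log n)})$.
No other choice of polynomially bounded weights therefore improves the corollary by more than a factor $O(\log^3n)$.
\end{rmk}

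Exact interpolation is also possible below the dimension if we modify the lazy interpolant by hand.
Together with Theorem~\ref{thm:main}, the next result gives the upper bound of \cite[Conjecture~2]{bln}, up to logarithmic factors, for all inputs with $\Delta=\Omega(1)$ and $\Lambda=O(n/d)$.

\begin{prop}\label{prop:exact}
Let the inputs be $(\Delta,\Lambda)$-spread and let $C\Lambda L\le k\le d$.
With probability at least $1-n^{-2}$, there is a two-layer sine network $f$ with at most $CkL$ neurons such that $f(X)=y$ and $\Lip(f)\le CL\Delta^{-1}\sqrt{d\Lambda/k}$.
\end{prop}

\subsection{Proof Outline}\label{subsec:outline}

Let $G\in\R^{k\times d}$ have rows $g_j^\top$, and let $V(\alpha)\in\R^{k\times d}$ have rows $v_j(\alpha)^\top$, where
\begin{equation}\label{eq:v}
v_j(\alpha)=\sum_i\alpha_i\cos\theta_j(x_i)\,x_i,\qquad\text{so that}\qquad F_\alpha(x)=\frac2k\sum_jv_j(\alpha)^\top x\,\cos\theta_j(x).
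\end{equation}

\emph{(1) Decoupling and the Mean.}
On $E$, the terms of~\eqref{eq:alpha} are images of $y$ under matrices of norm at most $4^{-\tau}$.
Lemma~\ref{lem:decouple} replaces each of them by a Gaussian vector $z$.
The mean $\bar F_z$ has Lipschitz constant $O(s\sqrt L)$, because each point of $\Ball$ is close to at most one input.

\emph{(2) Uniform Fluctuations.}
The derivative of $F_z$ at $x$ in direction $u$ involves the products $(v_j^\top x)(g_j^\top u)$.
We bound the roughly $dL$ terms with the largest $|g_j^\top u|$ by Cauchy--Schwarz.
The others concentrate well enough for a union bound over $(x,u)$.
Both contributions are of order $sL\sqrt d\,\op{V(z)}/k$, and $\op{V(z)}$ is at most of order $L\sqrt{k\Lambda+n}$.

\emph{(3) The Trained Network.}
For $\eps\le\eps_0$, the residual halves at each step, and the network stays close to its linearization in the Lipschitz seminorm.
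This proves Theorem~\ref{thm:main}.

\emph{(4) Narrow Networks.}
For $k\le d$ and the larger value of $\eps$, operator norms alone bound the Lipschitz constant.
The linearization error can no longer be bounded neuron by neuron.
Its mean over the initialization is an odd function of the labels, and Bessel's inequality shows that this function concentrates at zero.
This proves Theorem~\ref{thm:step}.

\section{Conclusion}\label{sec:conclusion}

Gradient descent can convert width into robustness at the rate allowed by the law of robustness, and two deterministic properties of the inputs suffice for this.
In the lazy regime, raising the initialization scale from a constant to order $\sqrt{\log n}$ removes a polynomial loss.
It remains open to remove the logarithmic factors, to control all iterates when $k<d$, and to treat ReLU activations or labels that depend on the inputs.

\appendix

\section{Standard Inequalities}\label{app:tools}

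Besides the scalar inequalities of Hoeffding and Bernstein, we use the following results.
\begin{enumerate}[label=(T\arabic*)]
\item Let $S$ be a sum of independent positive semidefinite $n\times n$ matrices of norm at most $R$, and let $\mu_-\le\mu_+$ be the extreme eigenvalues of $\E[S]$.
Then $\Pr[\lambda_{\min}(S)\le(1-t)\mu_-]\le ne^{-t^2\mu_-/(2R)}$ for $0\le t\le1$, and $\Pr[\lambda_{\max}(S)\ge(1+t)\mu_+]\le n[e^t(1+t)^{-1-t}]^{\mu_+/R}$ for $t\ge0$ \cite[Theorem~1.1]{tropp}.
\item Let $B_i$ be fixed $k\times d$ matrices and let $z_i$ be independent standard Gaussians or uniform signs.
With $\sigma^2=\max\{\op{\sum_iB_iB_i^\top},\op{\sum_iB_i^\top B_i}\}$, we have $\Pr[\op{\sum_iz_iB_i}\ge t]\le(k+d)e^{-t^2/(2\sigma^2)}$ \cite[Theorem~1.5]{tropp}.
\item An $a\times b$ standard Gaussian matrix has operator norm above $\sqrt a+\sqrt b+t$ with probability at most $e^{-t^2/2}$ \cite[Section~5.3]{vershynin}.
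\item Let $\mu:\{\pm1\}^n\to\R$, and let $y^{(l)}$ be $y$ with coordinate $l$ flipped.
If $\sum_l(\mu(y)-\mu(y^{(l)}))^2\le v$ for all $y$, then $\Pr[|\mu(y)-\E\mu(y)|>t]\le2e^{-t^2/v}$ \cite[Theorem~5.3]{blm}.
\item If $n\ge d$ and the inputs satisfy the tail condition of Corollary~\ref{cor:generic}, then $\op X^2\le C(c_0)n/d$ with probability at least $1-2e^{-d}$ \cite[Theorem~5.39 and Remark~5.40]{vershynin}.
\end{enumerate}
We convert moments into probabilities by Markov's inequality:
\begin{equation}\label{eq:markov}
\Pr\bigl[|Z|>e^2\mom ZL\bigr]\le e^{-2L}\le\frac1{16n^2}.
\end{equation}

\section{Proof of Proposition~\ref{prop:floor}}\label{app:floor}

In this appendix, constants depend on the initialization and on $P$, and $d$ is large.
Let $\norm\cdot_\rho$ be the $L^2$ norm for the uniform law $\rho$ on $\Sph$.
Put $\beta=\min\{n/d^\ell,d^\ell/n\}$.
The choice of $\ell$ gives $1\le\ell\le P+1$, $\beta\ge d^{-1/2}$ and $d^{\ell-1}\le n/\sqrt d$.

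\emph{Gram Matrices.}
With probability tending to one, $|x_i^\top x_l|\le d^{-1/4}$ for all $i\ne l$, and $\op X^2\le Cn/d$ by (T5).
Entrywise powers of $XX^\top$ are positive semidefinite.
Keeping only the power $q=\lceil4P\rceil+4$ gives $K\succeq a_q(1-nd^{-q/4})I_n\succeq cI_n$.
Given the inputs, $K^{-1/2}\Kh K^{-1/2}$ has mean $I_n$ and is a sum of independent positive semidefinite matrices of norm at most $Cn/(dk)\le C/\sqrt d$.
By (T1), with probability tending to one,
\begin{equation}\label{eq:gram}
cI_n\preceq\tfrac12K\preceq\Kh\preceq2K .
\end{equation}

\emph{Harmonic Decomposition.}
Let $Z_q$ be the reproducing kernel in $L^2(\rho)$ of the spherical harmonics of degree $q$ \cite{ah}.
Their dimension $B_q=Z_q(x,x)$ is nondecreasing in $q$, and is of order $d^q$ for fixed $q$.
On the sphere, $\kappa=\sum_q\lambda_qZ_q$ with $\lambda_q\ge0$ and $\sum_q\lambda_qB_q=\sum_qa_q\le C$.
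The kernel $(x^\top u)^\ell$ has eigenvalue $\ell!/(d(d+2)\cdots(d+2\ell-2))$ in degree $\ell$, and the other powers have nonnegative eigenvalues.
Hence $cd^{-\ell}\le\lambda_\ell\le Cd^{-\ell}$.

Let $K_q$ be the Gram matrix of $\lambda_qZ_q$, and put $K_{\ge\ell}=\sum_{q\ge\ell}K_q$ and $H=\fro{K_{\ge\ell}}$.
Then $cn\le\tr K_\ell\le Cn$ and $\fro{K_\ell}\le H$.
An off-diagonal entry of $K_{\ge\ell}$ has second moment $\sum_{q\ge\ell}\lambda_q^2B_q\le C/B_\ell$.
Thus, with probability at least $0.99$,
\begin{equation}\label{eq:H}
H^2\le C(n+n^2/d^\ell).
\end{equation}

\emph{Noise in Degree $\ell$.}
Assume~\eqref{eq:gram} and~\eqref{eq:H}.
Let $\Pi$ be the orthogonal projection onto the null space of $K-K_{\ge\ell}$.
That matrix has rank at most $Cd^{\ell-1}$, so
\[
\tr(\Pi K_\ell)\ge\tr K_\ell-Cd^{(\ell-1)/2}H\ge cn-Cnd^{-1/4}\ge cn/2 .
\]
Apply Cauchy--Schwarz to $\Kh^{-1/2}K_\ell^{1/2}$ and $\Kh^{1/2}\Pi K_\ell^{1/2}$.
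Since $\Pi\Kh\Pi\preceq2\Pi K_{\ge\ell}\Pi$,
\[
\tr(\Pi K_\ell)^2\le\tr(\Kh^{-1}K_\ell)\tr(\Pi\Kh\Pi K_\ell)\le2H^2\tr(\Kh^{-1}K_\ell).
\]
Therefore $\tr(\Kh^{-1}K_\ell)\ge c\min\{n,d^\ell\}$.

Let $\alpha=\Kh^{-1}y$.
The degree-$\ell$ component of $\bar F_\alpha$ has squared norm $y^\top My$, where $M=\lambda_\ell\Kh^{-1}K_\ell\Kh^{-1}$.
Cauchy--Schwarz and~\eqref{eq:gram} give
\[
\tr M\ge\lambda_\ell\frac{\tr(\Kh^{-1}K_\ell)^2}{\tr K_\ell}\ge c\beta,\qquad\op M\le2\lambda_\ell\op{\Kh^{-1}}\le\frac Cd .
\]
Over the labels, $y^\top My$ has mean $\tr M$ and variance at most $2\op M\tr M$.
By Chebyshev's inequality, $y^\top My\ge c\beta$ except with probability $C/\sqrt d$.

\emph{Finite Width.}
Independence of the neurons gives
\[
\E\norm{\kh(\cdot,x_i)-\kappa(\cdot,x_i)}_\rho^2\le\frac Ck\int(x^\top x_i)^2\,d\rho(x)=\frac C{kd}.
\]
The mean of $\norm{F_\alpha-\bar F_\alpha}_\rho^2$ over the labels is at most $\op{\Kh^{-1}}^2\sum_i\norm{\kh(\cdot,x_i)-\kappa(\cdot,x_i)}_\rho^2$.
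On~\eqref{eq:gram}, Markov's inequality thus gives $\norm{F_\alpha-\bar F_\alpha}_\rho^2\le Cn/(kd)$ outside an event of probability $0.01$.
If $k\ge C_1n/\sqrt d$, this is at most $C\beta/C_1$.
For large $C_1$, the degree-$\ell$ component of $F_\alpha$ therefore has squared norm at least $c\beta$.
The Poincar\'e inequality on the sphere gives
\[
\Lip(F_\alpha)^2\ge(d-1)\operatorname{Var}_\rho(F_\alpha)\ge cd\beta .
\]
The failure probabilities sum to $0.02+o(1)$.\qed

\section{Kernel Estimates}\label{app:kernel}

We return to the setting of Section~\ref{subsec:model} and prove Lemma~\ref{lem:kernel} and Proposition~\ref{prop:linear}.

\subsection{The Mean Kernel}

\begin{proof}[Proof of Lemma~\ref{lem:kernel}]
Averaging over the bias and then over $g_1$ gives
\[
2\E[\cos\theta_1(x)\cos\theta_1(u)]=\E[\cos(g_1^\top(x-u))]=e^{-s^2\norm{x-u}^2/2}.
\]
Thus $Q$ and $K$ have unit diagonal, and their other entries are at most $e^{-s^2\Delta^2/2}=n^{-8}$ in absolute value.
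This proves (i).

For $x\in\Ball$ put $\delta_i=\norm{x-x_i}$.
Since $te^{-t^2/4}\le1$ and $s\ge1$,
\[
\norm{\nabla_x\kappa(x,x_i)}\le(1+s^2\delta_i)e^{-s^2\delta_i^2/2}\le2se^{-s^2\delta_i^2/4}.
\]
At most one index has $\delta_i<\Delta/2$, and each other index contributes at most $2s/n$.
This proves (ii).

Finally, $\Kh=\frac2k\sum_jD_jXX^\top D_j$ with $D_j=\diag(\cos\theta_j(x_i))_{i\le n}$.
The summands are independent and positive semidefinite, with norm at most $2\Lambda/k$.
By (i), $\op{K-I_n}\le1/128$.
Applying (T1) with $t=1/5$ gives $\Pr[E^c]\le2ne^{-ck/\Lambda}$, which proves (iii).
\end{proof}

\subsection{Fluctuations of the Gradient}

The next lemma controls the matrix of displacements in~\eqref{eq:v}.
We view it as a matrix series in the coefficients.

\begin{lem}\label{lem:V}
Let $z$ be a standard Gaussian vector or a vector of uniform signs, independent of the initialization.
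Then $\mom{\op{V(z)}}{2L}\le CL\sqrt{k\Lambda+n}$.
\end{lem}

\begin{proof}
Let $\Phi=(\cos\theta_j(x_i))\in\R^{n\times k}$, with rows $\phi_i^\top$.
Then $V(z)=\sum_iz_iB_i$ with $B_i=\phi_ix_i^\top$, and
\[
\sum_iB_iB_i^\top=\Phi^\top\Phi,\qquad\sum_iB_i^\top B_i\preceq kX^\top X .
\]
Given the initialization, (T2) bounds the moment norm of order $2L$ by $C\sqrt L\,(k\Lambda+\op\Phi^2)^{1/2}$.
The matrix $\Phi\Phi^\top$ is a sum of $k$ independent rank-one matrices of norm at most $n$, and its mean is $kQ/2\preceq kI_n$.
By (T1), $\Pr[\op\Phi^2\ge t]\le ne^{-t/n}$ for $t\ge e^2k$.
Hence $\mom{\op\Phi^2}L\le C(k+nL)$, and the claim follows from $\Lambda\ge1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:linear}]
By Lemma~\ref{lem:decouple}, it suffices to bound $\mom{\Lip(F_z)}L$ for an independent standard Gaussian vector $z$.
Lemma~\ref{lem:kernel}(ii) gives $\mom{\Lip(\bar F_z)}L\le Cs\sqrt L$.

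\emph{Symmetrization.}
Write $v_j=v_j(z)$ and $V=V(z)$.
For $x,u\in\Ball$, we have $u^\top\nabla F_z(x)=\frac2k\sum_j\xi_j(x,u)$, where
\[
\xi_j(x,u)=(v_j^\top u)\cos\theta_j(x)-(v_j^\top x)(g_j^\top u)\sin\theta_j(x).
\]
Given $z$, the functions $\xi_j$ are i.i.d., and $u^\top\nabla F_z(x)$ has mean $u^\top\nabla\bar F_z(x)$.
With independent uniform signs $\sigma_j$, symmetrization \cite[Lemma~6.3]{lt} gives
\begin{equation}\label{eq:sym}
\mom{\Lip(F_z-\bar F_z)}L\le\frac4k\mom SL,\qquad S=\sup_{x,u\in\Ball}\Bigl|\sum_j\sigma_j\xi_j(x,u)\Bigr| .
\end{equation}

\emph{Discretization.}
Let $\mathcal T$ be an $\omega$-net of $\Ball$ with $\omega=1/(kds)$ and $|\mathcal T|\le(3/\omega)^d$.
Put $N=\lceil dL\rceil$, so that $\log(|\mathcal T|^2)\le CN$.
Let $S_{\mathcal T}$ be the maximum in~\eqref{eq:sym} restricted to $\mathcal T\times\mathcal T$.
Moving each of $x$ and $u$ by at most $\omega$ within $\Ball$ changes $\xi_j$ by at most $2\omega\norm{v_j}(1+\norm{g_j})^2$.
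Therefore
\[
S\le S_{\mathcal T}+\op V\,D,\qquad D=2\omega k\max_j(1+\norm{g_j})^2 .
\]
By (T3) and a union bound, $\mom D{2L}\le C\omega ks^2(d+L)\le CsL$.

\emph{Large and Small Projections.}
Let $\Gamma$ be the largest operator norm of a submatrix formed by $\min\{N,k\}$ rows of $G$.
There are at most $k^N$ such submatrices, so (T3) gives
\[
\mom\Gamma{2L}\le Cs\bigl(\sqrt N+\sqrt d+\sqrt{N\log k}\bigr)\le CsL\sqrt d .
\]
Condition on $z$ and the initialization, and fix $x,u\in\mathcal T$.
Let $I$ index the $\min\{N,k\}$ largest values of $|g_j^\top u|$.
Cauchy--Schwarz gives
\[
\sum_{j\in I}|v_j^\top x|\,|g_j^\top u|\le\op V\,\Gamma .
\]
For $j\notin I$ we have $|g_j^\top u|\le\Gamma/\sqrt N$.
After we delete the second term of $\xi_j$ for $j\in I$, the coefficients of the $\sigma_j$ thus have Euclidean norm at most $\op V(1+\Gamma/\sqrt N)$.
Hoeffding's inequality and a union bound over $\mathcal T\times\mathcal T$ now give
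\[
\bigl(\E_\sigma[S_{\mathcal T}^L]\bigr)^{1/L}\le\op V\,\Gamma+C\sqrt{N+L}\,\op V\Bigl(1+\frac\Gamma{\sqrt N}\Bigr)\le C\op V\,(\sqrt N+\Gamma).
\]

We average over $z$ and the initialization.
Cauchy--Schwarz and Lemma~\ref{lem:V} yield
\[
\mom SL\le C\mom{\op V}{2L}\,\mom{\sqrt N+\Gamma+D}{2L}\le CsL^2\sqrt{d(k\Lambda+n)} .
\]
Substituting this into~\eqref{eq:sym} completes the proof.
\end{proof}

\section{Proofs for Trained Networks}\label{app:network}

We compare gradient descent with its linearization, treat the single large step, and finish with the exact construction.

Write $w_j^\pm=g_j\pm\eps v_j^\pm$, and collect the vectors $v_j^\pm/\sqrt k$ into $\vartheta\in\R^{2kd}$.
In these coordinates,~\eqref{eq:init} is gradient descent with step size one, started at $\vartheta_0=0$.
The $(j,\pm)$ block of $\nabla_\vartheta f_\vartheta(x)$ is
\begin{equation}\label{eq:jac}
k^{-1/2}\cos\bigl(\theta_j(x)\pm\eps x^\top v_j^\pm\bigr)\,x .
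\end{equation}
Let $J(\vartheta)$ be the Jacobian of $f_\vartheta(X)$ and put $J_0=J(0)$, so that $J_0J_0^\top=\Kh$.
With $r_t=y-f_t(X)$, the update is $\vartheta_{t+1}=\vartheta_t+J(\vartheta_t)^\top r_t$.
Put $R=\max_j\norm{g_j}$.

\subsection{Convergence and Linearization}

The following deterministic lemma allows arbitrary real labels.
The Jacobian barely changes on the ball containing the iterates, so the errors are summable.

\begin{lem}\label{lem:lazy}
Suppose that $E$ holds, $\eps\le\eps_0$, and $y\in\R^n$ satisfies $\norm y\le\sqrt n$.
Then $\vartheta_t$ converges, and for every $t$,
\[
\norm{r_t}\le2^{-t}\norm y,\qquad\Lip(f_t)\le6(1+R)\norm y,\qquad\Lip(f_t-F_{\alpha_t})\le\frac{3(1+R)}{\sqrt d}.
\]
\end{lem}

\begin{proof}
By~\eqref{eq:jac}, $\op{J(\vartheta)-J_0}\le\eps\sqrt n\norm\vartheta$.
On the ball $\norm\vartheta\le4\sqrt n$, this is at most $\zeta:=4\eps n\le1/12$.
Since $\op{J_0}^2\le5/4$, we also have $\op{J(\vartheta)}\le2$ there.

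Suppose that $\norm{r_\tau}\le2^{-\tau}\norm y$ and $\norm{\vartheta_\tau}\le4\norm y$ for $\tau\le t$.
Summing the updates gives $\norm{\vartheta_{t+1}}\le4\norm y$.
Let $\bar J$ be the average of $J$ over the segment from $\vartheta_t$ to $\vartheta_{t+1}$.
Then
\[
r_{t+1}=\bigl(I_n-\bar JJ(\vartheta_t)^\top\bigr)r_t,\qquad\op{\bar JJ(\vartheta_t)^\top-\Kh}\le3\zeta\le\frac14 .
\]
Hence $\norm{r_{t+1}}\le\norm{r_t}/2$, which completes the induction.
The updates are summable, so $\vartheta_t$ converges.

Let $\bar r_t=(I_n-\Kh)^ty$ and $\bar\vartheta_t=J_0^\top\alpha_t$.
We have $\norm{r_{t+1}-\bar r_{t+1}}\le\frac14\norm{r_t-\bar r_t}+3\zeta\norm{r_t}$, so $\sum_t\norm{r_t-\bar r_t}\le8\zeta\sqrt n$.
Consequently,
\[
\norm{\vartheta_t-\bar\vartheta_t}\le\sum_{\tau<t}\bigl(\zeta\norm{r_\tau}+2\norm{r_\tau-\bar r_\tau}\bigr)\le18\zeta\sqrt n=72\eps n^{3/2}.
\]

Let $f^{\mathrm{lin}}_\vartheta$ be the linearization of $f_\vartheta$ at $\vartheta=0$, so that $f^{\mathrm{lin}}_{\bar\vartheta_t}=F_{\alpha_t}$.
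Writing $\theta_j$ for $\theta_j(x)$, the input gradients are
\begin{align*}
\nabla_xf_\vartheta&=\frac1k\sum_{j,\pm}\Bigl[v_j^\pm\cos(\theta_j\pm\eps x^\top v_j^\pm)\pm\frac{g_j}\eps\bigl(\cos(\theta_j\pm\eps x^\top v_j^\pm)-\cos\theta_j\bigr)\Bigr],\\
\nabla_xf^{\mathrm{lin}}_\vartheta&=\frac1k\sum_{j,\pm}\bigl[v_j^\pm\cos\theta_j-g_j(x^\top v_j^\pm)\sin\theta_j\bigr].
\end{align*}
On $\Ball$, each has norm at most $\frac{1+R}k\sum_{j,\pm}\norm{v_j^\pm}\le\sqrt2(1+R)\norm\vartheta$, which gives the second claim.
By Taylor's theorem, their difference has norm at most $\eps(1+R)\norm\vartheta^2$.
Therefore
\[
\Lip(f_t-F_{\alpha_t})\le(1+R)\bigl(16\eps n+72\sqrt2\,\eps n^{3/2}\bigr)\le\frac{3(1+R)}{\sqrt d}.\qedhere
\]
\end{proof}

\subsection{Proofs of the Main Results}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
On $E$, part (i) follows from Lemma~\ref{lem:lazy}.
The matrices $A_\tau=\mathbf 1_E\,4^\tau(I_n-\Kh)^\tau$ depend only on the initialization and have norm at most one.
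By~\eqref{eq:alpha},
\[
\mathbf 1_E\sup_t\Lip(F_{\alpha_t})\le\sum_{\tau\ge0}4^{-\tau}\Lip(F_{A_\tau y}).
\]
Proposition~\ref{prop:linear}, Minkowski's inequality and~\eqref{eq:markov} bound the right side by
\[
CsL^2\Bigl(1+\sqrt{\frac{d\Lambda}k}+\frac{\sqrt{dn}}k\Bigr),
\]
except with probability $1/(16n^2)$.
By (T3), $R\le s(\sqrt d+1+2\sqrt L)$ except with probability $ke^{-2L}\le1/(8n^2)$.
Lemma~\ref{lem:lazy} then gives $\Lip(f_t-F_{\alpha_t})\le Cs\sqrt L$.
Since $s\le4\sqrt L/\Delta$, part (ii) holds for finite $t$, and it passes to the pointwise limit $f_\infty$.
Including $\Pr[E^c]$, the failure probabilities sum to less than $n^{-2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:step}]
After one step, $v_j^+=v_j^-=v_j(y)$, and
\begin{equation}\label{eq:gated}
f_1(x)=\frac2k\sum_jh(v_j^\top x)\cos\theta_j(x),\qquad h(t)=\frac{\sin(\eps t)}\eps .
\end{equation}

\emph{Lipschitz Constant.}
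For any matrix $V$ with rows $v_j^\top$ and any $h$ with $|h'|\le1$, the gradient of the sum in~\eqref{eq:gated} has norm at most
\begin{equation}\label{eq:opbound}
\frac2{\sqrt k}\Bigl(\op V+\op G\sup_t|h(t)|\Bigr).
\end{equation}
Since $L\le k\le d$, (T3) gives $\op G\le4s\sqrt d$.
Since $k\Lambda+n\le2d\Lambda$, Lemma~\ref{lem:V} and~\eqref{eq:markov} give $\op{V(y)}\le CL\sqrt{d\Lambda}$.
Each of these bounds fails with probability at most $1/(16n^2)$.
Substituting $\sup_t|h(t)|=32\sqrt{\Lambda L}/\eta$ proves the Lipschitz estimate.

\emph{Fluctuations of the Fit.}
Fix $i$ and put $\gamma_l=x_l^\top x_i$, so that $|\gamma_l|\le1$ and $\sum_l\gamma_l^2\le\Lambda$.
Let $\E_0$ denote expectation over the initialization, and set
\[
c_l=\cos\theta_1(x_l),\qquad U=v_1(y)^\top x_i=\sum_ly_l\gamma_lc_l .
\]
The vector $(c_l)_l$ has second-moment matrix $Q/2\preceq I_n$.
Hence, for every sign vector $y$ and every square-integrable $Y$,
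\begin{equation}\label{eq:bessel}
\E_0[U^2]\le\Lambda,\qquad\sum_l\E_0[c_lY]^2\le\E_0[Y^2].
\end{equation}
Given $y$, the value $f_1(x_i)$ is an average of $k$ independent copies of $2c_ih(U)$.
This variable is bounded by $2/\eps$ and has second moment at most $4\Lambda$.
Bernstein's inequality and the width condition give
\[
\bigl|f_1(x_i)-\E_0[f_1(x_i)]\bigr|\le C\Bigl(\sqrt{\frac{\Lambda L}k}+\frac L{\eps k}\Bigr)\le\frac\eta2,
\]
except with probability $2e^{-3L}$.

\emph{Mean of the Fit.}
Let $\chi(t)=h(t)-t$.
This function is odd, with $|\chi'(t)|\le\eps|t|$ and $|\chi''(t)|\le\eps$.
We have
\[
\E_0[f_1(x_i)]=(Ky)_i+\mu(y),\qquad\mu(y)=2\E_0[c_i\chi(U)],
\]
and $|(Ky)_i-y_i|\le n^{-7}\le\eta/64$.
Flipping $y_l$ changes $U$ by $-2y_l\gamma_lc_l$, so Taylor's theorem gives
\[
|\mu(y^{(l)})-\mu(y)|\le4\bigl|\E_0[c_lc_i\chi'(U)]\bigr|+4\eps\gamma_l^2 .
\]
We square, sum over $l$ and apply~\eqref{eq:bessel} with $Y=c_i\chi'(U)$:
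\[
\sum_l\bigl(\mu(y^{(l)})-\mu(y)\bigr)^2\le32\E_0[\chi'(U)^2]+32\eps^2\sum_l\gamma_l^4\le64\eps^2\Lambda .
\]
Since $\mu$ is odd in $y$, its mean is zero.
By (T4), $|\mu(y)|\le8\eps\sqrt{3\Lambda L}=\sqrt3\,\eta/4$ except with probability $2e^{-3L}$.

The three errors sum to less than $\eta$.
A union bound over $i$ gives total failure probability at most $4ne^{-3L}+1/(8n^2)\le n^{-2}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:generic}]
Conditioning on $x_l$ gives $\Pr[x_i^\top x_l>1/2]\le2e^{-c_0d/4}$ for $i\ne l$.
By a union bound and (T5), the inputs are $(1,C(c_0)n/d)$-spread with probability tending to one.
Moreover, $L\le3\log n$.
Apply Theorem~\ref{thm:main} with $\eps=\eps_0$ if $k\ge d$, and Theorem~\ref{thm:step} otherwise.
\end{proof}

\subsection{Exact Interpolation below the Dimension}

We replace the linear factors of the lazy interpolant by bounded trigonometric polynomials that nearly agree with them on the sample.
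A second network then fits the remaining error.

\begin{proof}[Proof of Proposition~\ref{prop:exact}]
On $E$, let $\alpha=\Kh^{-1}y$ and $v_j=v_j(\alpha)$.
Apply Lemma~\ref{lem:decouple}, with $A=\frac34\Kh^{-1}$ on $E$ and $A=0$ otherwise, to the seminorms $\op{V(\cdot)}$ and $\max_{i,j}|v_j(\cdot)^\top x_i|$.
Given the initialization, each $v_j(z)^\top x_i$ is a centered Gaussian variable of variance at most $\Lambda$.
By Lemma~\ref{lem:V},~\eqref{eq:markov} and (T3), with probability at least $1-n^{-2}$ the event $E$ holds and
\[
\op{V(\alpha)}\le CL\sqrt{d\Lambda},\qquad\max_{i,j}|v_j^\top x_i|\le T:=C\sqrt{\Lambda L},\qquad R\le\op G\le4s\sqrt d .
\]

Write $\arcsin t=\sum_{q\ge0}\beta_qt^{2q+1}$, where $\beta_q>0$ and $\sum_q\beta_q=\pi/2$.
For an integer $M\ge1$, define
\[
h(t)=2T\sum_{q<M}\beta_q\sin^{2q+1}\Bigl(\frac t{2T}\Bigr).
\]
Comparison with the full series and its derivative gives $|h|\le\pi T$ and $|h'|\le1$ on $\R$, and $|h(t)-t|\le2T4^{-M}$ for $|t|\le T$.
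Moreover, $h$ is a linear combination of $M$ sine functions.
By the product formula,
\[
f^{(1)}(x)=\frac2k\sum_jh(v_j^\top x)\cos\theta_j(x)
\]
is a two-layer sine network with at most $2kM$ neurons.
By~\eqref{eq:opbound}, $\Lip(f^{(1)})\le CL\Delta^{-1}\sqrt{d\Lambda/k}$.

Since $F_\alpha(X)=y$, the residual $e=y-f^{(1)}(X)$ satisfies $\norm e\le4T4^{-M}\sqrt n$.
Taking $M=\lceil CL\rceil$ ensures $6(1+R)\norm e\le1$.
Lemma~\ref{lem:lazy}, applied to the labels $e$, gives a network $f^{(2)}$ with $2k$ neurons, $f^{(2)}(X)=e$ and $\Lip(f^{(2)})\le1$.
The sum $f^{(1)}+f^{(2)}$ has the required properties, because $d\Lambda/k\ge1$.
\end{proof}

\end{document}
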